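# EigenGame on Minibatches: Exact for Gaussian Data, a 3/2-Power Law in General

Claude

*Autonomous unpublished manuscript*

## Abstract

The minibatch updates of EigenGame are biased. We ask what they compute instead, and how large a batch must be for that answer to be PCA. The updates are unbiased gradients of a second game, and simultaneous stochastic play converges to its strict Nash equilibrium under mild conditions. For Gaussian data, batches of size $m$ give the top $m$ principal components exactly, and players from $m+2$ onward seek directions of least variance. For general data with kurtosis $q$, the batch size needed for $k\ge4$ components at relative accuracy $\epsilon$ is
$$\Theta\Big(qk\big(1/\epsilon+(\lambda_1/\lambda_k)^{3/2}\big)\Big).$$
This bound is sharp in every parameter and involves neither the dimension nor any eigengap. Its second term is absent for $k\le3$. It disappears for every $k$ if the parents' outputs are orthogonalized within the batch.

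## 1 Introduction

The *principal components* of a random vector $x$ are the leading eigenvectors of $M=\mathbb E[xx^\top]$. EigenGame (Gemp et al., 2021) assigns one component to each of $k$ ordered players. A player is rewarded for variance and penalized for correlation with the earlier players, its *parents*. When $M$ is known, PCA is the unique Nash equilibrium.

At scale, the players see only minibatches. Their penalties become ratios of sample averages, so their gradients are biased. Gemp et al. (2021) recommend large batches, and later work removes the bias by changing the update (Gemp et al., 2022; Chapman et al., 2022). To our knowledge, no one has asked which vectors the original algorithm is learning.

We answer this question by treating the bias as part of the game. Our contributions are:

- A description of the game played with batches of size $m$, and almost sure convergence of simultaneous play to its strict equilibrium.
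- An exact solution for Gaussian data, where the bias moves none of the first $m$ components and reverses the goal of later players.
- Matching upper and lower bounds on the batch size for all data with bounded kurtosis.
- A change to the penalty that removes the condition number from the batch size and keeps each update a utility gradient.

The Gaussian result shows that a large bias can be harmless. The lower bound shows that an arbitrarily small relative bias can cost an entire, well-separated component. The upper bound rests on a new analysis of how errors pass from parents to children, with no eigengaps and no amplification at each level of the hierarchy.

## 2 Minibatch Play as a Game

Let $M\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_1,\dots,v_d$. Player $i\le k\le d$ chooses a unit vector $\hat v_i$. We say that $x$ has *kurtosis at most $q$* if
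$$\mathbb E\langle x,v\rangle^4\le q\,(v^\top Mv)^2\quad\text{for all }v,$$
and we always assume this for some finite $q$. A batch $X\in\mathbb R^{m\times d}$ has independent copies of $x$ as its rows, and $\hat M=X^\top X/m$. The orthogonal projector onto the column space of $A$ is $P_A$, with $P_0=0$. Matrix norms are operator norms.

**Outline of derivation.** We first average the sample utilities over the batch. We then split each averaged penalty into its full-batch value and a remainder, which can be computed exactly for Gaussian data.

**Derivation of player utilities.** On a batch, the EigenGame utility of player $i$ is
$$\hat v_i^\top\hat M\hat v_i-\sum_{j<i}\frac{(\hat v_i^\top\hat M\hat v_j)^2}{\hat v_j^\top\hat M\hat v_j}=\hat v_i^\top\hat M_i\hat v_i,\qquad \hat M_i=\frac1mX^\top\Big(I-\sum_{j<i}P_{X\hat v_j}\Big)X. \tag{1}$$
Its expectation is $\hat v_i^\top M_i\hat v_i$, where
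$$M_i=M-\sum_{j<i}K(\hat v_j),\qquad K(v)=\frac1m\mathbb E\big[X^\top P_{Xv}X\big]. \tag{2}$$
We call the game with these utilities the *batch game*. A profile is a Nash equilibrium exactly when each $\hat v_i$ is a top eigenvector of $M_i$. Equilibria therefore exist. We call one *strict* if all these top eigenvalues are simple, in which case it is the only equilibrium up to signs.

**Lemma 2.1 (Form of the bias).** *For every $v\ne0$,*
$$K(v)=\frac{Mvv^\top M}{v^\top Mv}+B(v),\qquad B(v)v=0,\qquad 0\preceq B(v)\preceq\frac{8q}{m}M .$$
The proof is in Appendix A.

The term $B(v)$ charges a child for correlations with its parent that occur in the batch by chance. For Gaussian data, each parent takes the same fraction $1/m$ of the variance in every direction uncorrelated with it. This preserves the order of the remaining directions until $m$ parents have taken everything.

**Theorem 2.2 (A Gaussian batch of size $m$ supports $m$ exact components).** *Let $x\sim\mathcal N(0,M)$, with distinct eigenvalues. In every equilibrium of the batch game:*

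1. *Each player $i\le m$ has $\pm v_i$ as its only best responses.*
2. *Every unit vector orthogonal to $v_1,\dots,v_m$ is a best response for player $m+1$.*
3. *Each player $i=m+1+s$ with $s\ge1$ satisfies $\hat v_i^\top M\hat v_i\le\lambda_{d-s}$.*

*Parts 1 and 2 also hold whenever the scores $\langle x,v_l\rangle$ are independent, centered and almost surely nonzero.* The proof is in Appendix B.

In particular, player $m+2$ captures no more variance than the second *smallest* principal component.

## 3 Method

**Utility gradient.** The gradient of (1) is $2\hat M_i\hat v_i$, an unbiased estimate of the gradient in the batch game. We study Algorithm 2 of Gemp et al. (2021), in the version without tangent projection and with decreasing steps. At time $t$, all players simultaneously set
$$\hat v_i\leftarrow\frac{(I+\eta_t\hat M_i)\hat v_i}{\|(I+\eta_t\hat M_i)\hat v_i\|}, \tag{3}$$
using fresh data and the current parents. Players may share a batch or draw their own. Averaging the gradients of several batches does not change the batch game, so in a data-parallel implementation $m$ is the batch size per device.

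**A residual variant.** Equation (1) subtracts one projection for each parent, as if the outputs $X\hat v_j$ were orthogonal. The *residual game* projects onto their span, replacing $\hat M_i$ by
$$\frac1mX^\top\big(I-P_{[X\hat v_1,\dots,X\hat v_{i-1}]}\big)X. \tag{4}$$
The players exchange the same messages as before. Each solves one extra least-squares problem, at a cost of $O(mk^2)$ that does not depend on $d$.

## 4 Convergence and the Critical Batch Size

We first show that the batch game describes the output of the algorithm. We then determine when its equilibria are accurate.

**Theorem 4.1 (Global convergence).** *Suppose that the batch game has a strict equilibrium $(v_1^*,\dots,v_k^*)$. Let the positive deterministic steps satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Assume one of the following:*

- *$x$ has a density.*
- *$x$ is bounded, $\eta_tk\sup\|x\|^2<1$ for all $t$, and $\Pr(x\ne0,\langle x,v_j^*\rangle=0)=0$ for $j<k$.*

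*Then, from independent uniform initial vectors, the iterates (3) satisfy $|\langle\hat v_i,v_i^*\rangle|\to1$ almost surely for every $i$.* The proof is in Appendix F.

With Theorem 2.2, this shows that the biased algorithm converges to exact PCA on Gaussian data as soon as $m\ge k$.

**Measuring accuracy.** A player should receive no credit for variance that its parents already explain. We therefore use the *adjusted variance* of Zou et al. (2006),
$$\Delta_i=\min_{c\in\mathbb R^{i-1}}\mathbb E\Big\langle x,\ \hat v_i-\sum_{j<i}c_j\hat v_j\Big\rangle^2 .$$
For $0<\epsilon<1$, a profile is *$\epsilon$-accurate* if $\Delta_i\ge(1-\epsilon)\lambda_i$ for all $i\le k$. This definition needs no eigengap. Where a gap exists, it controls the angle to the principal subspace (Lemma C.2).

Let $\mathcal D(k,q,\kappa)$ be the class of distributions, in any dimension $d\ge k$, with kurtosis at most $q$ and $\lambda_1/\lambda_k\le\kappa$.

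**Theorem 4.2 (Critical batch size).**

*(a) For every distribution in $\mathcal D(k,q,\kappa)$, all equilibria of the batch game are $\epsilon$-accurate if*
$$m\ \ge\ \max\big\{16\,qk/\epsilon,\ \ 800\,qk\,\kappa^{3/2}\big\}.$$
*For $k\le3$, the second term can be omitted.*

*(b) There are absolute constants $c_0,\epsilon_0>0$ with the following property. If $k\ge4$, $q\ge6$, $\kappa\ge1$, $\epsilon\le\epsilon_0$ and*
$$m\ \le\ c_0\,qk\big(1/\epsilon+\kappa^{3/2}\big),$$
*then some distribution in $\mathcal D(k,q,\kappa)$ has no $\epsilon$-accurate equilibrium.*

The proofs are in Appendices C and E.

The terms have the following informal explanation. The total relative bias is at most $\beta=8qk/m$, and requiring $\beta\lesssim\epsilon$ gives the first term. The bias can also couple $v_1$ to a weak component $v_i$ with strength $\beta\sqrt{\lambda_1\lambda_i}$. This tilts $\hat v_i$ toward $v_1$ by a small angle of order $\beta\sqrt\kappa$. The children of player $i$, however, are penalized along $M\hat v_i$, and multiplication by $M$ enlarges the tilt to $\beta\kappa^{3/2}$. Once this is large, the penalty misses $v_i$ and a child learns $v_i$ again. Player 2 is exactly orthogonal to $v_1$, so player 3 is the first that can tilt and player 4 is the first that can be misled.

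The residual game avoids this failure.

**Theorem 4.3 (No condition number in the residual game).** *There is an absolute constant $C_0$ such that, for data with kurtosis at most $q$ and $m\ge C_0qk/\epsilon$, every equilibrium of the residual game is orthonormal and $\epsilon$-accurate.* The proof is in Appendix D.

Proposition 6.1 shows that this batch size is also optimal up to a constant.

## 5 Related Work

The closest work is by Gemp et al. (2021, 2022). They identify the bias and measure its effect experimentally. The second paper replaces the update with an unbiased direction that is not a utility gradient. Chapman et al. (2022) and Gemp et al. (2023) design further stochastic games for generalized eigenproblems. These papers do not determine the limit of the original minibatch algorithm or a sufficient batch size for it. We make no claim that the original algorithm is faster than their methods.

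The full-batch analysis of Gemp et al. (2021) requires the first parent to be accurate to a product of $k-1$ relative eigengaps, divided by $16^{k-1}(k-1)!$. Liao et al. (2024, 2025) give gap-dependent analyses of inexact and parallel Hotelling deflation. Gap-free analyses are known for deflation by exact orthogonal projection (Allen-Zhu and Li, 2016; Jambulapati et al., 2024). The parents in (1) need not be orthogonal, and the term $\kappa^{3/2}$ measures the resulting cost. The loss of orthogonality in Gram–Schmidt under rounding (Björck, 1967) is a related phenomenon.

Several ingredients are classical. The Gaussian calculation is the usual count of degrees of freedom in regression. Equation (4) applies Schur complement deflation (Mackey, 2008) to a batch, and we analyze it with a lower-tail bound of Oliveira (2016). Theorem 4.1 views the iteration as a product of random matrices, as in analyses of Oja's algorithm (Jain et al., 2016), and removes the noise by a standard perturbation argument from stochastic approximation (Kushner and Yin, 2003).

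## 6 Hard Instances

Two explicit distributions account for the two terms of the batch size. Both are analyzed in Appendix E.

**Unequal bias reorders the components.** Let $d=k+1$ and $p=3/q$. With probability $p$, draw $x$ from $\mathcal N(0,I_k/p)$ on the first $k$ coordinates. With probability $p$, draw it from $\mathcal N(0,(1-\theta)/p)$ on the last coordinate. Otherwise set $x=0$. The leading coordinates are active together, so they penalize one another and spare the last.

**Proposition 6.1.** *Let $k\ge2$, $q\ge6$, $\epsilon<1/6$ and $m<q(k-1)/(18\epsilon)$. For a suitable $\theta$, this distribution lies in $\mathcal D(k,q,1)$, and neither game has an $\epsilon$-accurate equilibrium.*

**A small bias erases a component.** Let $d=k\ge4$ and $J=\{2,\dots,k-2\}$, and fix strictly decreasing $\lambda_j\in[2,3]$ for $j\in J$. With independent uniform signs $\omega,\xi_1,\dots,\xi_k$, put
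$$y_1=\sqrt L\,\xi_1,\qquad y_j=\sqrt{\lambda_j(1+\omega/2)}\,\xi_j\quad(j\in J),\qquad y_{k-1}=\omega\xi_1,\qquad y_k=\xi_k/\sqrt2 .$$
Let $x=y/\sqrt p$ with probability $p=6/q$, and $x=0$ otherwise. Then
$$M=\operatorname{diag}(L,\lambda_2,\dots,\lambda_{k-2},1,\tfrac12).$$
Coordinates $1$ and $k-1$ are uncorrelated, but they agree in sign when the middle coordinates are large. The middle players' penalties therefore couple them.

**Proposition 6.2.** *There are absolute constants $C_1,C_2$ such that, if $q\ge6$ and $m\ge C_1qk$, some choice of $L$ gives the following:*

- *The kurtosis is at most $q$, and $(\lambda_1/\lambda_k)^{3/2}\le C_2\,m/(qk)$.*
- *The batch game has a strict equilibrium in which every player is orthogonal to $v_k$, $\Delta_k=0$, and $\langle\hat v_k,v_{k-1}\rangle^2\ge0.8$.*
- *With steps and initialization as in the bounded case of Theorem 4.1, the algorithm converges to this equilibrium almost surely.*

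Thus no fixed batch size suffices even in dimension four, with kurtosis at most six and consecutive eigenvalues separated by a factor of at least two.

## 7 Conclusion

Minibatch EigenGame solves a well-defined game. For Gaussian data its equilibrium is PCA once there is one sample per player. In general, the required batch size grows with the $3/2$ power of the condition number, and projecting onto the span of the parents' outputs removes that dependence. Two questions remain open.

**Rates.** Theorem 4.1 is asymptotic. A finite-time version would show how to divide a sample budget between batch size and number of steps.

**Nonlinear features.** The utility (4) uses only the players' outputs, so it is defined for neural networks. Our proof of Theorem 4.3 uses a linear strategy space, and we do not know which nonlinear classes admit a similar guarantee.

## A Gradient Bias

*Proof of Lemma 2.1.* Since $P_{Xv}Xv=Xv$, we have $K(v)v=Mv$ and hence $B(v)v=0$. The matrix $B(v)$ is symmetric, so $y^\top B(v)y$ is unchanged when a multiple of $v$ is subtracted from $y$. Making $y$ $M$-orthogonal to $v$ in this way does not increase $y^\top My$. It therefore suffices to treat $y^\top Mv=0$ and $y^\top My=v^\top Mv=1$.

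Put $a=v^\top\hat Mv$, $b=y^\top\hat My$ and $c=v^\top\hat My$. Their means are $1,1,0$, and each has variance at most $q/m$. For $c$ this uses Cauchy–Schwarz.

We have $y^\top B(v)y=\mathbb E\frac1m\|P_{Xv}Xy\|^2\ge0$. The integrand equals $c^2/a$ when $a>0$ and never exceeds $b$. With $\delta=\Pr(a<1/2)$, Cauchy–Schwarz gives
$$y^\top B(v)y\le2\,\mathbb Ec^2+\mathbb E\big[b\,\mathbf 1_{a<1/2}\big]\le\frac{2q}m+\delta+\sqrt{\frac{q\delta}m}. \tag{5}$$
By Chebyshev's inequality $\delta\le4q/m$, so the right side is at most $8q/m$. ∎

## B Nash Proof

*Proof of Theorem 2.2.* If $y^\top Mv=0$, then $Xy$ is independent of $Xv$ and has independent centered entries of variance $y^\top My$. The projector $P_{Xv}$ has rank one almost surely, so $\mathbb E\|P_{Xv}Xy\|^2=y^\top My$. Together with $B(v)v=0$, this gives
$$B(v)=\frac1m\Big(M-\frac{Mvv^\top M}{v^\top Mv}\Big). \tag{6}$$
For independent scores, the same argument proves (6) at $v=\pm v_j$.

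Suppose that the parents of player $i$ are exact. By (6), $M_i$ has eigenvectors $v_l$ with eigenvalues
$$-\frac{i-2}m\,\lambda_l\quad(l<i),\qquad\Big(1-\frac{i-1}m\Big)\lambda_l\quad(l\ge i).$$
Part 1 follows by induction, and part 2 follows on taking $i=m+1$.

For $i=m+1+s$, equation (6) gives
$$y^\top M_iy=-\frac sm\,y^\top My-\frac{m-1}m\sum_{j<i}\frac{(y^\top M\hat v_j)^2}{\hat v_j^\top M\hat v_j}.$$
Choose a unit $y\in\operatorname{span}(v_{d-s},\dots,v_d)$ that is $M$-orthogonal to the $s$ vectors $\hat v_{m+1},\dots,\hat v_{m+s}$. It is also $M$-orthogonal to the first $m$ players, because $d-s\ge m+1$. Hence
$$-\frac sm\,\hat v_i^\top M\hat v_i\ \ge\ \hat v_i^\top M_i\hat v_i\ \ge\ y^\top M_iy\ \ge\ -\frac sm\,\lambda_{d-s}.\qquad∎$$

## C Error Propagation

### C.1 Generalities

Fix an equilibrium of the batch game, and assume that $\beta=8qk/m<1$. Write
$$\hat V=[\hat v_1,\dots,\hat v_k],\qquad R=\hat V^\top M\hat V,\qquad u_i=\lambda_{\max}(M_i),\qquad K_l=K(\hat v_l),\qquad B_l=B(\hat v_l).$$
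Let $U$ denote $\operatorname{diag}(u_i)$, or its leading block of the size required. Then
$$\lambda_1=u_1\ge\dots\ge u_k,\qquad u_i\ge(1-\beta)\lambda_i. \tag{7}$$
The ordering holds because $K_l\succeq0$. For the lower bound, apply Lemma 2.1 to a unit vector in $\operatorname{span}(v_1,\dots,v_i)$ that is $M$-orthogonal to all $i-1$ parents. Applying the lemma to $\hat v_i$ gives
$$(1-\beta)R_{ii}-\sum_{l<i}\frac{R_{li}^2}{R_{ll}}\ \le\ u_i\ \le\ R_{ii}-\sum_{l<i}\frac{R_{li}^2}{R_{ll}}. \tag{8}$$
In particular, $u_i\le R_{ii}$.

By (7), every utility is large. It remains to show that a large utility represents variance that the parents do not explain. The following lemma does this by bounding all correlations between players at once.

**Lemma C.1.** *Let $r=\sqrt{\lambda_1/u_k}$ and $C_{ij}=R_{ij}/\sqrt{R_{ii}R_{jj}}$. If $\beta r^3\le1/80$, then $\|C-I\|\le8r^2\beta$.*

### C.2 Theorem and proofs

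*Proof of Theorem 4.2(a).* The first condition on $m$ gives $\beta\le\epsilon/2$.

Suppose first that $k\le3$. The case $k=1$ is immediate. Otherwise, $\hat v_1$ is an eigenvector of $M$, $M_2\hat v_1=0$ and $u_2>0$. Thus $\hat v_2\perp\hat v_1$ and $R_{12}=0$. The parents of each player are therefore uncorrelated, and the right side of (8) equals $\Delta_i$. Now (7) proves the claim.

For general $k$, the second condition gives $\beta\kappa^{3/2}\le1/100$. By (7), $r^2\le\kappa/(1-\beta)$, so $\beta r^3\le1/80$. Lemma C.1 yields $\|C-I\|\le h:=8r^2\beta\le1/10$.

Let $g$ be the part of column $i$ of $C$ above the diagonal, so that $\|g\|\le h$. Let $C'$ be the leading $(i-1)\times(i-1)$ block of $C$. Then
$$\Delta_i=R_{ii}\big(1-g^\top C'^{-1}g\big)\ge R_{ii}\Big(1-\frac{\|g\|^2}{1-h}\Big),$$
while (8) says that $u_i\le R_{ii}(1-\|g\|^2)$. Consequently
$$\frac{\Delta_i}{u_i}\ \ge\ 1-\frac{h^3}{(1-h)(1-h^2)}\ \ge\ 1-2h^3\ =\ 1-1024(\beta r^3)^2\beta\ \ge\ 1-\beta.$$
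With (7), this gives $\Delta_i\ge(1-2\beta)\lambda_i\ge(1-\epsilon)\lambda_i$. ∎

*Proof of Lemma C.1.* Define a strictly upper triangular matrix by $T_{ji}=R_{ji}/u_j$ for $j<i$. Let $t_n$ be the norm of its leading $n\times n$ block. We show by induction that $t_n\le4r\beta$.

**Step 1: an exact identity.** For all $j,i$, put
$$F_{ji}=\sum_{l<\min(i,j)}\hat v_j^\top K_l\hat v_i,\qquad G_{ji}=\sum_{j<l<i}\hat v_j^\top K_l\hat v_i .$$
Let $j<i$. The eigenvector equations of players $j$ and $i$, together with $K_j\hat v_j=M\hat v_j$, give
$$u_j\langle\hat v_j,\hat v_i\rangle=R_{ji}-F_{ji},\qquad u_i\langle\hat v_j,\hat v_i\rangle=-F_{ji}-G_{ji}.$$
Eliminating the inner product gives
$$T=-\Phi\circ F-GU^{-1},\qquad\Phi_{ji}=\max\{1/u_i-1/u_j,\,0\}, \tag{9}$$
where $\circ$ is the entrywise product. By the ordering in (7), the identity holds above the diagonal and both sides vanish elsewhere.

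**Step 2: the entrywise multiplier.** Let $\Pi_s$ project onto the coordinates $j$ with $1/u_j\le s$. For any matrix $A$,
$$\Phi\circ A=\int_0^{1/u_k}\Pi_sA(I-\Pi_s)\,ds .$$
Since $\|U^{1/2}\|=\sqrt{\lambda_1}$ and $\|U^{1/2}(I-\Pi_s)\|\le s^{-1/2}$, it follows that
$$\|\Phi\circ A\|\le\frac{\|A\|}{u_k},\qquad\big\|\Phi\circ(U^{1/2}AU^{1/2})\big\|\le2r\|A\|. \tag{10}$$
These bounds also hold for rectangular leading blocks, by padding with zeros.

**Step 3: the size of the outputs.** Let $Y_n=M^{1/2}[\hat v_1,\dots,\hat v_n]U^{-1/2}$. The strict upper triangle of $Y_n^\top Y_n$ is the leading block of $U^{1/2}TU^{-1/2}$. Its whole off-diagonal part therefore has norm at most $2rt_n$.

For the diagonal, note that $R_{li}^2/R_{ll}\le\lambda_1T_{li}^2$ for $l<i$. Hence (8) gives $R_{ii}/u_i\le(1+r^2t_n^2)/(1-\beta)$ for $i\le n$. Altogether,
$$\|Y_n\|\le\frac{1+rt_n}{\sqrt{1-\beta}}. \tag{11}$$

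**Step 4: a recursion.** Restrict (9) to rows $j\le n-1$ and columns $i\le n$. The left side has norm $t_n$, since the last row of the $n\times n$ block is zero. Split $F=F'+F''$ and $G=G'+G''$ according to the two terms of $K_l$ in Lemma 2.1.

The rank-one terms give
$$F'_{ji}=\sum_{l\le n-1}T_{lj}\,\frac{u_l^2}{R_{ll}}\,T_{li},\qquad G'_{ji}=\sum_{l\le n-1}u_jT_{jl}\,\frac{u_l}{R_{ll}}\,T_{li}.$$
Both matrices have norm at most $\lambda_1t_{n-1}t_n$.

For the bias terms, each of $U^{-1/2}F''U^{-1/2}$ and $U^{-1/2}G''U^{-1/2}$ is a sum over $l$ of the matrices
$$Y_{n-1}^\top M^{-1/2}B_lM^{-1/2}Y_n$$
with some rows and columns set to zero. For $F''$ we keep $j>l$ and $i>l$. For $G''$ we keep $j<l$ and $i>l$. By Lemma 2.1, both sums have norm at most $\beta\|Y_{n-1}\|\|Y_n\|$.

Combining these estimates with (9)–(11) gives
$$t_n\le2r^2t_{n-1}t_n+\frac{3r\beta}{1-\beta}(1+rt_{n-1})(1+rt_n). \tag{12}$$

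**Step 5: induction.** We have $t_1=0$. Suppose that $t_{n-1}\le4r\beta$. Since $r\ge1$ and $\beta r^3\le1/80$, we have $2r^2t_{n-1}\le0.1$ and $rt_{n-1}\le0.05$. Then (12) implies
$$t_n\le0.1\,t_n+3.2\,r\beta(1+rt_n)\le0.14\,t_n+3.2\,r\beta,$$
so $t_n\le4r\beta$.

Finally, $C-I$ is the off-diagonal part of $Y_k^\top Y_k$, multiplied on both sides by $\operatorname{diag}(\sqrt{u_i/R_{ii}})\preceq I$. Hence $\|C-I\|\le2rt_k\le8r^2\beta$. ∎

**Lemma C.2 (Accuracy controls angles).** *For an $\epsilon$-accurate profile and $i\le k$ with $\lambda_{i+1}<\lambda_i$, the largest principal angle $\vartheta$ between $\operatorname{span}(\hat v_1,\dots,\hat v_i)$ and $\operatorname{span}(v_1,\dots,v_i)$ satisfies*
$$\sin^2\vartheta\le\frac{i\epsilon}{1-\lambda_{i+1}/\lambda_i}.$$

*Proof.* For $|S|=i$, let $w_S$ be the squared minor of $[\hat v_1,\dots,\hat v_i]$ on the rows $S$, in the eigenbasis of $M$. By Cauchy–Binet, $\prod_{j\le i}\Delta_j=\sum_Sw_S\prod_{l\in S}\lambda_l$. The weights sum to the Gram determinant of the unit vectors, which is at most one. With $w=w_{\{1,\dots,i\}}$, we obtain
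$$1-i\epsilon\le w+(1-w)\lambda_{i+1}/\lambda_i.$$
The weight $w$ is the Gram determinant times the product of the squared principal cosines, so $w\le\cos^2\vartheta$. ∎

## D The Residual Game

We use the following case of the main theorem of Oliveira (2016). Let $a\in\mathbb R^n$ have $\mathbb E[aa^\top]=I$ and kurtosis at most $q$, and let $\hat A$ be its empirical second moment from $m$ independent samples. For $\gamma,\delta\in(0,1)$, if
$$m\ge81q\big(n+2\ln(2/\delta)\big)/\gamma^2,$$
then $\hat A\succeq(1-\gamma)I$ with probability at least $1-\delta$. Taking $\gamma=1/2$ shows that, for $m\ge648qn$,
$$\Pr(\hat A\not\succeq I/2)\le2e^{-m/(1296q)}=O(q/m). \tag{13}$$

*Proof of Theorem 4.3.* Let $\tilde M_i$ be the expectation of (4). Let the $n<i$ columns of $W$ be an $M$-orthonormal basis of the parents' span. Take $y$ with $W^\top My=0$ and $y^\top My=1$. Put $\hat A=W^\top\hat MW$ and $c=W^\top\hat My$, so that $\mathbb E\|c\|^2\le qn/m$.

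When $\hat A\succeq I/2$, the penalty $\frac1m\|P_{XW}Xy\|^2$ equals $c^\top\hat A^{-1}c\le2\|c\|^2$. It never exceeds $y^\top\hat My$. Arguing as in (5) and using (13), its expectation is $O(qk/m)$. This is at most $\epsilon$ when $C_0$ is large enough.

Thus $y^\top\tilde M_iy\ge(1-\epsilon)y^\top My$ on a subspace of codimension less than $i$, and
$$\lambda_{\max}(\tilde M_i)\ge(1-\epsilon)\lambda_i>0.$$
The parents lie in the kernel of $\tilde M_i$, so the top eigenvector $\hat v_i$ is orthogonal to them. Moreover,
$$\lambda_{\max}(\tilde M_i)=\mathbb E\min_z\frac1m\|X(\hat v_i-Wz)\|^2\le\min_z\mathbb E\frac1m\|X(\hat v_i-Wz)\|^2=\Delta_i.\qquad∎$$

## E Lower Bounds

*Proof of Proposition 6.1.* Here $M=\operatorname{diag}(1,\dots,1,1-\theta)$, and the kurtosis is at most $3/p=q$. Let $N\sim\mathrm{Bin}(m,p)$ count the rows supported on the first $k$ coordinates.

Suppose that the parents of player $i$ are orthonormal and lie in these coordinates. As in Appendix B, the player's matrix is block diagonal. It is nonpositive on the parents' span, equals $(1-\phi_i)I$ on the rest of $\mathbb R^k$, and has eigenvalue $1-\theta$ on $e_{k+1}$. In the batch game and the residual game, respectively,
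$$\phi_i=\frac{(i-1)\Pr(N>0)}{pm}\qquad\text{and}\qquad\phi_i=\frac{\mathbb E\min(N,i-1)}{pm}.$$
The first expression is at least the second. For $n=k-1$,
$$\mathbb E\min(N,n)\ge n\big(1-\mathbb Ee^{-N/n}\big)\ge n\big(1-e^{-pm/(2n)}\big)\ge\tfrac13\min(pm,n).$$
The hypotheses therefore give $\phi_k>2\epsilon$ in both games.

Choose $\theta\in(\epsilon,2\epsilon)$ different from every $\phi_i$ in both games. While $\phi_i<\theta$, the players extend an orthonormal set in $\mathbb R^k$. The first player with $\phi_i>\theta$ chooses $\pm e_{k+1}$ and has $\Delta_i=1-\theta<(1-\epsilon)\lambda_i$. ∎

*Proof of Proposition 6.2.* Given $\omega=\pm1$, the variable $\langle y,v\rangle$ is a weighted sum of independent signs. Its conditional variances $a_\pm$ satisfy $a_++a_-=2v^\top Mv$. Hence
$$\mathbb E\langle y,v\rangle^4\le\tfrac32(a_+^2+a_-^2)\le6(v^\top Mv)^2,$$
and $x$ has kurtosis at most $6/p=q$.

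**Parameters.** Let $N\sim\mathrm{Bin}(m,p)$ count the nonzero rows, and set
$$\sigma=\frac{\Pr(N>0)}{pm},\qquad b=(k-3)\sigma,\qquad L=(30/b)^{2/3},\qquad\beta=\frac{8qk}m=\frac{48k}{pm}.$$
For large $C_1$, we have $\Pr(N\ge2)\ge4/5$ and therefore $\beta/240\le b\le\beta/48$. It follows that $(2L)^{3/2}=O(m/(qk))$ and $\beta L=O(\beta^{1/3})$. Increasing $C_1$, we may assume that $L\ge6$ and $\beta L\le0.1$.

**The bias matrices.** Index the nonzero rows by $t$. On the coordinates other than the first, the vectors $\xi_{1,t}y_t$ are independent and centered, with second moment given by $M$. Thus
$$B(e_1)=\sigma(M-Le_1e_1^\top).$$
For $j\in J$, put $h_t=1+\omega_t/2$. Averaging over the signs $\xi_{j,t}$ shows that, on the coordinates other than $j$,
$$B(e_j)=\sigma\,\mathbb E\Big[\frac{\sum_th_ty_ty_t^\top}{\sum_th_t}\ \Big|\ N>0\Big].$$
Define $\rho=\mathbb E[\sum_th_t\omega_t/\sum_th_t\mid N>0]$. The nonzero entries of $B(e_j)$ are:

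- $\sigma\lambda_l$ at the diagonal positions $l\in\{1,k-1,k\}$;
- $\sigma\lambda_l(1+\rho/2)$ at the diagonal positions $l\in J\setminus\{j\}$;
- $\sigma\rho\sqrt L$ at positions $(1,k-1)$ and $(k-1,1)$.

Let $\bar\omega$ be the mean of the $N$ signs $\omega_t$. The ratio defining $\rho$ equals $(\bar\omega+1/2)/(1+\bar\omega/2)$. Symmetrizing in $\bar\omega$ gives
$$\rho=\frac12\mathbb E\Big[\frac{1-\bar\omega^2}{1-\bar\omega^2/4}\ \Big|\ N>0\Big]\ge\frac12\mathbb E\Big[1-\frac1N\ \Big|\ N>0\Big]\ge\frac15,\qquad\rho\le\frac12 .$$

**The first $k-2$ players are exact.** Player 1 chooses $\pm e_1$. Suppose that $i\in J$ has exact parents. Each $e_l$ with $l\in J$ and $l\ge i$ is an eigenvector of $M_i$. Its eigenvalue is $\lambda_l$ times a common factor of at least $1-\beta$, and so exceeds one. On the orthogonal complement of these vectors,
$$M_i\preceq M-\sum_{j<i}\lambda_je_je_j^\top\preceq I.$$
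Hence $\pm e_i$ are the only best responses.

**Player $k-1$ tilts.** The plane spanned by $e_1,e_{k-1}$ is invariant under $M_{k-1}$, which acts on it as
$$\begin{pmatrix}-bL&-b\rho\sqrt L\\-b\rho\sqrt L&1-\sigma-b\end{pmatrix}.$$
We also have
$$M_k\preceq M_{k-1}\preceq\operatorname{diag}(0,\dots,0,1,\tfrac12). \tag{14}$$
The larger eigenvalue $u$ on the plane thus lies in $[1-2b,1]$ and is the simple top eigenvalue of $M_{k-1}$. The first row of the eigenvector equation gives
$$\hat v_{k-1}\propto e_{k-1}-se_1,\qquad s=\frac{b\rho\sqrt L}{u+bL},\qquad Ls=\frac{30\rho}{u+bL}\ge3 .$$

**Player $k$ repeats a component.** The vector $z=e_{k-1}+e_1/(Ls)$ is $M$-orthogonal to $\hat v_2,\dots,\hat v_{k-1}$. It satisfies $\|z\|^2\le10/9$ and $z^\top Mz\le1+L/9\le L$. By Lemma 2.1,
$$z^\top M_kz\ge z^\top Mz-\frac{(z^\top Me_1)^2}L-\beta\,z^\top Mz\ge1-\beta L\ge0.9 .$$
Thus $\lambda_{\max}(M_k)\ge0.81$, and (14) shows that this eigenvalue is simple.

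Every parent has last coordinate zero, and the sign $\xi_k$ is independent of all other variables. Hence $e_k$ is an eigenvector of $M_k$, with eigenvalue at most $1/2$. It follows that $\hat v_k\perp e_k$. The first $k-1$ players span $e_k^\perp$, so $\Delta_k=0$. Equation (14) now gives $\langle\hat v_k,e_{k-1}\rangle^2\ge0.81$.

Finally, $x$ is bounded and no coordinate of $y$ vanishes. Also $\langle y,e_{k-1}-se_1\rangle=\xi_1(\omega-s\sqrt L)\ne0$, because $0<s\sqrt L<1$. Theorem 4.1 therefore applies. ∎

*Proof of Theorem 4.2(b).* Take $\epsilon_0=\min\{1/7,1/(36C_1)\}$ and $c_0=\min\{1/73,1/(2C_2)\}$. If $m<qk/(36\epsilon)$, use Proposition 6.1. Otherwise $m\ge C_1qk$ and $c_0qk/\epsilon<m/2$. The hypothesis on $m$ then gives $m\le2c_0qk\kappa^{3/2}\le qk\kappa^{3/2}/C_2$, so the distribution of Proposition 6.2 lies in $\mathcal D(k,q,\kappa)$. Its equilibrium is unique up to signs and has $\Delta_k=0$. ∎

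## F Convergence Proof

Up to normalization, (3) is linear in $\hat v_i$, and its matrices do not depend on player $i$'s initial vector. We show that the initial vectors that fail to converge lie in a proper subspace.

*Proof of Theorem 4.1.* We use induction on $i$, assuming that the parents converge up to sign. Let $A_t$ be the matrix $\hat M_i$ used at time $t$, and let $\hat M_t$ be the second moment of that batch. Then $\|A_t\|\le k\|\hat M_t\|$, which has a finite second moment. Let $A$ be the equilibrium value of $M_i$, with leading eigenvalues $a_1>a_2$.

**Invertibility and continuity.** Every $I+\eta_tA_t$ is invertible almost surely. In the bounded case this follows from the step size condition. In the density case, fix the parents. The determinant is then a rational function of the batch that tends to one as the batch is scaled to zero, so it vanishes only on a null set.

In both cases, for each $j<i$, almost surely either $X=0$ or $Xv_j^*\ne0$. By dominated convergence, the even function $K$ is continuous at $v_j^*$. Hence
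$$A_t=A+D_t+N_t,$$
where $D_t\to0$ almost surely and the $N_t$ are martingale differences with uniformly bounded second moments.

**Removing the noise.** By $L^2$ martingale convergence, both $\sum\eta_tN_t$ and $\sum\eta_t(\|\hat M_t\|-\mathbb E\|\hat M_t\|)$ converge almost surely. Fix an outcome with all the properties above, and put $S_t=\sum_{s\ge t}\eta_sN_s$, so that $S_t\to0$.

If $y_{t+1}=(I+\eta_tA_t)y_t$ and $z_t=(I+S_t)y_t$, then for large $t$,
$$z_{t+1}=\big(I+\eta_t(A+D_t')\big)z_t,\qquad D_t'=(A+D_t+S_{t+1}A_t)(I+S_t)^{-1}-A.$$
Here $\|D_t'\|=o(1)(1+\|\hat M_t\|)$.

Divide time into consecutive windows, ending each when its step sizes first sum to at least one. The sum of $\eta_t\|D_t'\|$ over a window tends to zero, as does the sum of $\eta_t^2$. The product $W_n$ of the update matrices for $z_t$ over window $n$ therefore tends to $e^A$. Uniformly, a partial product within a window, with total step size $s$, is $e^{sA}+o(1)$.

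**The exceptional subspace.** Let $\ell(z)$ be the tangent of the angle between the lines through $z$ and $v_i^*$. Uniformly in $z\neq0$,
$$\ell(W_nz)\le e^{a_2-a_1}\ell(z)+o(1)\quad\text{if }\ell(z)\le1,$$
$$\|W_nz\|^2\le\Big(\frac{e^{2a_1}+e^{2a_2}}2+o(1)\Big)\|z\|^2\quad\text{if }\ell(z)>1.$$
For some $n_0$, every $W_n$ with $n\ge n_0$ maps the cone $\{\ell\le1\}$ into itself. A trajectory that lies in this cone at the start of such a window converges in direction to $\pm v_i^*$. Its exponential growth rate per window is $a_1$. Every other trajectory has upper growth rate strictly below $a_1$.

The initial vectors with upper growth rate below $a_1$ form a linear subspace. It is proper, because invertibility allows us to choose an initial vector that lies in the cone at window $n_0$. This subspace depends only on the data and the parents' initial vectors, so player $i$'s independent uniform initial vector avoids it almost surely. Since $S_t\to0$, the direction of $y_t$ also converges to $\pm v_i^*$. This completes the induction. ∎
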